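# The Complexity of Finding Extreme Point Nash-Stackelberg Equilibria in Linear Multilevel Programs with Unique Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded linear multidivisional multilevel program is *tie-free* if each division has at most one best response to any decision of its peers and superiors, and each level below the top has at most one equilibrium response. Such a program has a Nash-Stackelberg equilibrium at an extreme point. For every fixed number $L\ge2$ of levels, it is proved that finding such an equilibrium, or else exhibiting a tie, is complete for PPAD with a $\Sigma^p_{L-1}$ oracle. The lower bound holds for tie-free programs whose top level has three divisions with one variable each, or two divisions with two variables each. If the top level has one division, or two of which one controls a single variable, the problem is instead complete for FP with the same oracle. Deciding whether a second equilibrium exists is $\Sigma^p_L$-complete, even for tie-free programs with two one-variable top divisions.

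**Keywords:** multilevel programming, multi-leader games, extreme points, PPAD, polynomial hierarchy

## 1 Introduction

In a multidivisional multilevel program, decision makers called *divisions* are arranged in $L$ levels and jointly select a point of a polytope. The levels move in sequence, and the divisions within a level play a Nash game. Yang and Bialas [17] state that, for linear objectives and under a uniqueness assumption, some extreme point is an equilibrium. They ask how equilibria can be found, and give a procedure that examines every extreme point. This paper determines how far that procedure can be improved.

With one division at each level, the threshold problem is $\Sigma^p_{L-1}$-complete (see Jeroslow [6] and Sugishita and Carvalho [15]). Computing the optimal value is complete for polynomial time with a $\Sigma^p_{L-1}$ oracle [16], and the two-level problem is NP-hard even with one upper-level variable [14].

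For several leaders, Carvalho *et al.* [1] proved that deciding the existence of an equilibrium is $\Sigma^p_2$-hard when the leaders have private followers and bilinear objectives. Kapron and Samieefar [7] proved PPAD-completeness for the convexified multi-leader model of Pang and Fukushima [10]. Neither result covers a nonconvex hierarchy in which a pure equilibrium is guaranteed.

It will be shown that this case is complete for the analogue of PPAD at each level of the total function polynomial hierarchy of Kleinberg *et al.* [8]. Fix $L\ge2$, and let $e$ be the number of top-level variables outside a largest top division. The problem of finding an extreme point equilibrium or a failure of uniqueness is

- $\mathrm{FP}^{\Sigma^p_{L-1}}$-complete if $e\le1$, and
- $\mathrm{PPAD}^{\Sigma^p_{L-1}}$-complete if $e\ge2$.

Both lower bounds hold for programs with unique responses (Theorem 3).

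Uniqueness is the main obstacle in the proof. A division that answers a discrete question ordinarily jumps when the question changes, and at the jump it has two best responses. Here every answer is multiplied by a scale factor that vanishes wherever the question changes. This keeps responses unique at all levels and for all decisions from above.

## 2 Example one

The uniqueness assumption has to be chosen with care. Consider the example of Pang and Fukushima [10], with its follower written as a linear program. All variables lie in $[0,1]$, and $y\ge1-z_1-z_2$.

- At Level two, one division chooses $z_1$ to maximize $-z_1/2-y$, and another chooses $z_2$ to maximize $z_2/2+y$.
- At Level one, a division minimizes $y$, so that $y=\max(0,1-z_1-z_2)$.

The first division responds with $z_1=1-z_2$. The second responds with $z_2=0$ if $z_1<1/2$, with $z_2=1$ if $z_1>1/2$, and with either value if $z_1=1/2$. Hence there is no equilibrium.

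Each level has at most one equilibrium response, which is the literal content of Assumption 1 of [17]. That condition alone therefore does not give existence. However, Corollary 2 of [17] also applies the assumption to the problem of each single division. The example violates this stronger reading, which is the one adopted below.

## 3 Best Response Sets and Ties

Level $k$ has $n_k$ divisions, and Level $L$ moves first. Division $i$ at Level $k$ controls the block $x^k_i$ of $x\in\mathbb R^N$ and maximizes $c^k_ix$. The set $S=\{x:Ax\le b\}$ is nonempty and bounded. (A translation gives the sign convention $x\ge0$ of [17].) Let $\mathfrak F(x)$ be the smallest face of $S$ containing $x$, and put

$$\pi^k_ix=(x^k_{-i},x^{k+1},\dots,x^L),\qquad \rho^kx=(x^k,\dots,x^L).$$

Following [17], let $S^1=S$ and

$$BR^k_i=\{x\in S^k: c^k_ix\ge c^k_iy\text{ for all }y\in S^k\text{ with }\pi^k_iy=\pi^k_ix\},\qquad S^{k+1}=\bigcap_iBR^k_i .$$

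The points of $S^{L+1}$ are the **Nash-Stackelberg equilibria**.

**Definition 1** *A **tie** at Level $k$ is a pair of distinct points $x,y$ such that either*

1. *$x,y\in BR^k_i$ and $\pi^k_ix=\pi^k_iy$ for some $i$ (a tie **over** $\pi^k_ix$), or*
2. *$k<L$, $x,y\in S^{k+1}$ and $\rho^{k+1}x=\rho^{k+1}y$.*

*A program without ties is **tie-free**.*

A tie-free program may have several equilibria, as the enumeration procedure of [17] also allows.

Call $S^k$ **regular** if it is a union of faces of $S$ and $\rho^k$ maps it bijectively onto $\rho^k(S)$. Unmarked norms are Euclidean.

**Lemma 1** *There is a number $\Lambda\ge1$, computable in polynomial time for rational $A$, with the following property. Let $S^k$ be regular, fix $i$, and write $B=BR^k_i$, $\pi=\pi^k_i$, $c=c^k_i$.*

*(a) $B$ is compact and $\pi(B)=\pi(S)$.*

*(b) If $x\in B$ and $y\in\mathfrak F(x)\setminus B$, then there is a tie over a point of $[\pi x,\pi y]$.*

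*(c) If there is no tie over any point of $[u,u']\subseteq\pi(S)$, then the points of $B$ over $u$ and $u'$ are at distance at most $\Lambda\|u-u'\|$. Also, $\|x-y\|\le\Lambda\|\rho^kx-\rho^ky\|$ for all $x,y\in S^k$.*

PROOF. (a) Since $S^k$ is compact, the restriction of $\rho^k$ to $S^k$ has a continuous inverse. The division thus maximizes a continuous function over a slice of the polytope $\rho^k(S)$. Nonempty slices of a polytope vary continuously with the parameter [12, Theorem 10.5], so Berge's maximum theorem gives (a).

(b) Note that $\mathfrak F(x)\subseteq S^k$. Let $q$ be the last point of $B$ on $[x,y]$. Since $q\ne y$, it lies in the relative interior of $\mathfrak F(x)$. Choose $q_m\in(q,y]$ converging to $q$, and $r_m\in B$ with $\pi r_m=\pi q_m$. Then $cr_m>cq_m$. After passing to a subsequence, the $r_m$ lie in one face $H\subseteq S^k$ and converge to some $r\in B\cap H$ with $\pi r=\pi q$.

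Suppose that $r=q$. Then $H\supseteq\mathfrak F(x)$. Write $q=\lambda q_m+(1-\lambda)q'$ with $q'\in\mathfrak F(x)$ and $0<\lambda<1$. The point $\lambda r_m+(1-\lambda)q'\in H$ has the same projection as $q$ and a larger objective value. This contradicts $q\in B$. Hence $q,r$ is a tie.

(c) The set $S^k$ meets each slice $\{x\in S:\pi x=u\}$ in a union of faces of that slice. A unique best response is therefore a vertex of the slice. Every such vertex is given by one of finitely many affine functions of $u$, one for each basis. Cramer's rule supplies a common Lipschitz constant $\Lambda$ for these functions.

Over a segment without ties, the response is continuous by (a). Two affine functions on a segment either coincide or agree in at most one point. The response is thus piecewise affine and $\Lambda$-Lipschitz. The same argument applies to the single point of $S^k$ in each slice of $\rho^k$. ■

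The next theorem is the extreme point theorem of [17] under Definition 1. The argument in [17] identifies the response set of a union of polytopes with the union of their response sets. That identity fails in general, so a different proof is given.

**Theorem 1** *If $k\le L$ and there is no tie below Level $k$, then $S^k$ is regular. If the program is tie-free, then $S^{L+1}$ is a nonempty union of faces of $S$, and so contains an extreme point.*

PROOF. The set $S^1$ is regular. Suppose that $S^k$ is regular and Level $k$ has no tie. By Lemma 1(b), each $BR^k_i$ is a union of faces, and hence so is $S^{k+1}$. By Lemma 1(a), the point $\beta_i(u)$ of $BR^k_i$ over $u$ depends continuously on $u$. Define

$$T(x)=\frac1{n_k}\sum_i\beta_i(\pi^k_ix).\tag{1}$$

Only the $i$-th term can differ from $x$ in the block $x^k_i$. Therefore

$$\|\rho^k\beta_i(\pi^k_ix)-\rho^kx\|\le n_k\|T(x)-x\|.\tag{2}$$

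The map $T$ sends each nonempty slice of $S$ with fixed $(x^{k+1},\dots,x^L)$ into itself. By Brouwer's theorem it has a fixed point $x$ there. By (2) and regularity, the points $\beta_i(\pi^k_ix)$ coincide, so the slice meets $S^{k+1}$. If $k<L$, it does so only once, and $S^{k+1}$ is regular. Induction completes the proof. ■

## 4 A Definition of the Search Problem

### 4.1 Notation

From now on $L\ge2$ is fixed and all data are rational.

**Definition 2** *The problem $\mathrm{NS}_L$ is to find, for a given $L$-level program, either an equilibrium that is an extreme point of $S$ or a rational tie.*

Write $\Sigma_j,\Pi_j$ for $\Sigma^p_j,\Pi^p_j$, with $\Sigma_0=\Pi_0=\mathrm P$. For an oracle $O$, the class $\mathrm{FP}^O$ consists of the search problems solvable in polynomial time with $O$.

In END-OF-LINE [11], successor and predecessor circuits describe a directed graph of in-degree and out-degree at most one. A source is given, and a sink or another source is sought. The class $\mathrm{PPAD}^O$ consists of the search problems that reduce to END-OF-LINE when the circuits and the reduction may query $O$. The hardness reductions in this paper make no oracle queries.

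### 4.2 Three known results

The proofs of the first two facts only evaluate the functions involved, so they hold relative to any oracle $O$.

**Fact 1** (Papadimitriou [11], Etessami and Yannakakis [4]; see [5] for the form with violations) *Suppose that an instance specifies a nonempty rational polytope $S$, positive rationals $\Lambda,\delta$ in binary, and an $\mathrm{FP}^O$ map $T$ of the rational points of $S$ into $S$. Finding $x\in S$ with $\|T(x)-x\|\le\delta$, or $x,y\in S$ with $\|T(x)-T(y)\|>\Lambda\|x-y\|$, is in $\mathrm{PPAD}^O$.*

For a positive integer $D$, let $\Delta=\{y\in\mathbb R^3:y\ge0,\ y_1+y_2+y_3=D\}$, with its standard subdivision into unit triangles.

**Fact 2** (Chen and Deng [2]) *Fix a problem in $\mathrm{PPAD}^O$. For each instance $I$ there is a coloring of the integer points of $\Delta$ by $\{1,2,3\}$, with $D=2^{\mathrm{poly}(|I|)}$, such that a point $y$ of color $c$ has $y_c>0$. The coloring, and a map from three-colored unit triangles to solutions of $I$, are computable in $\mathrm{FP}^O$.*

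Call a set **short** if it is a finite Boolean combination of linear inequalities, each of polynomial encoding size. Their number is not restricted.

**Fact 3** (see Schrijver [12, Chapter 10] and Sontag [13]) *A coordinate projection of a short set is short. A nonempty short set contains a rational point of polynomial size.*

Indeed, a short set is a union of relative interiors of polyhedra of polynomial facet complexity, and facet and vertex complexity are polynomially related.

## 5 Finding Equilibrium Solutions

Algorithms in this section run in polynomial time with a $\Sigma_{L-1}$ oracle. Write $\pi_i=\pi^L_i$.

### 5.1 Computing responses and ties

**Lemma 2** *A tie below Level $L$ can be found if one exists. If none exists, then for rational $u\in\pi_i(S)$ one can compute a point $\beta_i(u)\in BR^L_i$ over $u$, and a tie over $u$ if there is one. Membership in $BR^L_i$ can be tested.*

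PROOF. Because $L$ is fixed, Fact 3 shows that all $S^k$, all $BR^k_i$ and all sets of ties are short. Membership in $BR^1_i$ is decided by linear programming. For $k\ge2$, a rational point lies outside $BR^k_i$ exactly when it lies outside $S^k$ or has an improving deviation in $S^k$ of polynomial size. By induction, membership in $BR^k_i$ and in $S^{k+1}$ is in $\Pi_{k-1}$.

A tie below Level $L$ is thus a witness of polynomial size for a $\Pi_{L-2}$ predicate, and the oracle finds one bit by bit. If there is none, $S^L$ is regular, so the optimum over $u$ is attained. Its value has polynomial size and is found by binary search and continued fractions. The oracle then finds one point of $S^L$ over $u$ with this value, and two if there are two. ■

In the next two lemmas there is no tie below Level $L$.

**Lemma 3** *A tie can be computed from either of the following rational inputs:*

*(i) $u,u'\in\pi_i(S)$ with $\|\beta_i(u)-\beta_i(u')\|>\Lambda\|u-u'\|$;*

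*(ii) $x\in BR^L_i$ and $y\in\mathfrak F(x)\setminus BR^L_i$.*

PROOF. In case (ii), put $u=\pi_ix$ and $u'=\pi_iy$. Let $\Theta$ be the set of $\theta\in[0,1]$ with a tie over $u+\theta(u'-u)$. This set is short. Its boundary points therefore have denominators at most a known bound $C$ of polynomial encoding size.

Each property passes from a segment to one of its halves. For (i) this is the triangle inequality. For (ii), the midpoint replaces $x$ if it belongs to $BR^L_i$, and replaces $y$ otherwise.

Halve until the parameter interval $J$ has length less than $C^{-2}$. By Lemma 1, $J$ meets $\Theta$. If neither endpoint of $J$ is in $\Theta$, then the infimum and supremum of $J\cap\Theta$ are boundary points of $\Theta$. Both must equal the only rational in $J$ with denominator at most $C$, which is found by continued fractions. Apply Lemma 2 to these at most three candidates. ■

### 5.2 From approximate to extreme point solutions

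**Lemma 4** *There is a rational $\delta>0$, computable in polynomial time, such that $\mathrm{NS}_L$ can be solved given rational points $y_i\in BR^L_i$ with $\|\rho^Ly_i-\rho^Ly_1\|\le\delta$ for all $i$.*

PROOF. Let $s(x)$ be the total slack at $x$ of the constraints that are tight at one or more of the $y_i$. By Lemma 1(c), $s(y_1)\le\Lambda\delta\sum_j\|A_j\|$, where the $A_j$ are the rows of $A$. A nonzero slack at an extreme point is at least $2^{-\mathrm{poly}}$, with a bound depending only on $A,b$. For suitable $\delta$, the minimum of $s$ on $S$ is therefore zero.

Linear programming gives an extreme point $v$ with $s(v)=0$, and $v\in\mathfrak F(y_i)$ for all $i$. Either $v$ belongs to every $BR^L_i$, or Lemma 3(ii) yields a tie. ■

**Theorem 2** *$\mathrm{NS}_L$ is in $\mathrm{PPAD}^{\Sigma_{L-1}}$. It is in $\mathrm{FP}^{\Sigma_{L-1}}$ if $n_L=1$, or if $n_L=2$ and one top division controls a single variable.*

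PROOF. By Lemma 2, assume that there is no tie below Level $L$. Apply Fact 1 to the map (1) at Level $L$, with tolerance $\delta/(2n_L)$. A Lipschitz violation for $T$ gives one for some $\beta_i$, and Lemma 3(i) applies. For an approximate fixed point $x$, inequality (2) shows that Lemma 4 applies to the points $\beta_i(\pi_ix)$.

If $n_L=1$, apply Lemma 4 to any best response.

Now let $n_L=2$ with $x^L_1$ scalar. For $\xi$ in the interval $\pi_2(S)$, let $f(\xi)$ be the coordinate $x^L_1$ of $\beta_1(\pi_1\beta_2(\xi))$. Then $f$ maps this interval into itself. Bisection finds $l\le r$ with

$$f(l)\ge l,\qquad f(r)\le r,\qquad r-l\le\delta/(\Lambda^2+1).$$

Either Lemma 3(i) applies to $\beta_2$ or $\beta_1$, or $|f(l)-f(r)|\le\Lambda^2(r-l)$. In the latter case $0\le f(l)-l\le\delta$, and Lemma 4 applies to $y_2=\beta_2(l)$ and $y_1=\beta_1(\pi_1y_2)$. ■

## 6 Lower Bounds for Tie-Free Problems

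Section 6.1 makes Level one evaluate piecewise linear functions. Section 6.2 shows that each further level adds one level of the polynomial hierarchy without creating a tie. Sections 6.3 and 6.4 make the top divisions solve the coloring problem of Fact 2.

### 6.1 The problem at Level one

A **circuit** is a straight-line program built from rational affine operations and $\max(0,\cdot)$. Circuits can compute minima, maxima and absolute values. Weighted follower objectives and digit extraction, which appear in the next two lemmas, are also used in [14].

**Lemma 5** *Let the variables $z$ of Levels $2,\dots,L$ range over a rational box. Given a circuit in $z$, one can construct in polynomial time a single division at Level one whose unique response to every $z$ is the vector of values of the nonlinear gates.*

PROOF. Write these gates as $g_j=\max(0,\ell_j(z,g_1,\dots,g_{j-1}))$ with $\ell_j$ affine. Let $M$ bound their values, and let $\kappa\ge1$ bound the absolute values of the coefficients. Both can be chosen of polynomial size. Put $\mu=1/(4\kappa)$. The division minimizes $\sum_j\mu^jy_j$ subject to

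$$0\le y_j\le M,\qquad y_j\ge\ell_j(z,y_1,\dots,y_{j-1}).$$

The point $g$ is feasible. For any feasible $y$, the differences $d_j=y_j-g_j$ satisfy $d_j\ge-\kappa\sum_{i<j}|d_i|$. Hence $d_j\ge|d_j|-2\kappa\sum_{i<j}|d_i|$, and

$$\sum_j\mu^jd_j\ge\Big(1-\frac{2\kappa\mu}{1-\mu}\Big)\sum_j\mu^j|d_j|\ge\frac13\sum_j\mu^j|d_j| .$$

Thus $g$ is the only optimum. ■

Circuit outputs are affine in $(z,g)$. It therefore suffices to construct Levels $2,\dots,L$ as a game on a box, with payoffs given by circuits.

For a bit string $a$ and $0\le t\le1$, define the **signal** $[a]_t=(t,ta_1,ta_2,\dots)$. All strings of a given length have the same signal at $t=0$. Integers and function values are encoded with a length that depends only on the input length. Let $Z_p=\{-2^p,\dots,2^p-1\}$.

**Lemma 6** *Circuits for the following maps can be constructed in time polynomial in the string lengths and $p$.*

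*(a) $[a]_t\mapsto[F(a)]_t$, for a fixed polynomial-time function $F$.*

*(b) $([a]_t,s)\mapsto[a]_s$, for $0\le s\le t$.*

*(c) $(t,v)\mapsto[h]_s$, for $0\le t\le1$ and $v\in\mathbb R$. Here $s=t-2|v-th|$ if this is positive for some (necessarily unique) $h\in Z_p$, and $s=0$ otherwise.*

PROOF. For (a), take a Boolean circuit for $F$ and replace AND, OR and NOT by $\min$, $\max$ and $w\mapsto t-w$. For (b), use $sa_j=\min(s,ta_j)$.

For (c), put

$$r_{p+1}=v+(2^p+\tfrac12)t,\qquad r_j=\min(r_{j+1},\,2^{j+1}t-r_{j+1})\quad(j=p,\dots,0),$$

and $s=2\max(0,\min(r_0,t-r_0))$. If $r_{p+1}\notin(0,2^{p+1}t)$, then $r_0\le0$ and $s=0$. Otherwise $r_j\in[0,2^jt]$, and step $j$ is either the identity or the reflection in $2^jt$. Both preserve the distance to $t\mathbb Z$. So $s=2\operatorname{dist}(r_{p+1},t\mathbb Z)$, which is the required value.

The quantity $\min(s,\,2\max(0,r_{j+1}-2^jt))$ equals $s$ if step $j$ reflects, and $0$ otherwise. These quantities give the pattern of reflections as a signal of scale $s$. When $s>0$, undoing the reflections determines $h$ from this pattern in polynomial time. Now apply (a). ■

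### 6.2 Oracles without ties

The next lemma is Krentel's encoding of oracle computations as optimization problems [9], with a sign added.

**Lemma 7** *Let $j\ge1$, and let $F\in\mathrm{FP}^{\Sigma_j}$ be a function with nonempty outputs. There are a polynomial $p=p(|a|)$ and a positive integer-valued $G\in\mathrm{FP}^{\Sigma_{j-1}}$ such that $G(a,\cdot)$ has a unique maximizer $h(a)$ on $Z_p$. Moreover $h(a)\ne0$, the last binary digits of $|h(a)|$ are $F(a)$, and $h(a)>0$ exactly when the first bit of $F(a)$ is $1$.*

PROOF. Assume that the machine for $F$ is clocked and makes exactly $m$ queries, whatever the answers. Positive answers have witnesses of a fixed polynomial length that can be checked with a $\Sigma_{j-1}$ oracle.

Call $h$ *valid* if the binary expansion of $|h|$ is $1\,\alpha\,\omega_1\cdots\omega_m\,\varphi$, with fields of fixed lengths, and the following hold.

- The machine outputs $\varphi$ when given the answers $\alpha\in\{0,1\}^m$.
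- If $\alpha_r=1$, then $\omega_r$ is a witness for the $r$-th query.
- $h>0$ exactly when $\varphi$ begins with $1$.

Let $p$ be the length of this expansion. Set $G=1+|h|$ for valid $h$, and $G=1$ otherwise. The true answers occur in a valid $h$. Any other valid $\alpha$ first departs from them by a false "no", and so is smaller. The maximizer thus contains the true answers and output. It is unique because a valid $h$ is determined by $|h|$. ■

**Lemma 8** *Fix $a$ and $t\in[0,1]$, and let $[h]_s$ be obtained from $(t,v)$ by Lemma 6(c). With $G$ as in Lemma 7, the function*

$$U(v)=2^{p+1}s\,G(a,h)-|v|\tag{3}$$

*has the unique maximizer $v=t\,h(a)$ on $\mathbb R$. At that point $[h]_s=[h(a)]_t$.*

PROOF. If $t=0$, then $U(v)=-|v|$. Let $t>0$, and put $W=2^{p+1}$, $h^*=h(a)$ and $G^*=G(a,h^*)$. Since $|h^*|<W$,

$$U(th^*)=t(WG^*-|h^*|)>tW(G^*-1)\ge0 .$$

If $s=0$, or if $s>0$ and $h\ne h^*$, then $U(v)\le tW(G^*-1)$. If $s>0$, $h=h^*$ and $d=|v-th^*|>0$, then

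$$U(v)\le W(t-2d)G^*-t|h^*|+d<U(th^*).\qquad■$$

A **chain of length $j$** consists of $j$ divisions that move in sequence, each choosing one variable from a bounded interval. Their payoffs, and an output, are circuits in these variables and an input signal.

**Lemma 9** *Fix $j\ge0$ and a function $F\in\mathrm{FP}^{\Sigma_j}$. For each input length, a chain of length $j$ with the following properties can be constructed in polynomial time. For every input $[a]_t$, each division has a unique best response to every choice of its predecessors, and the output under optimal play is $[F(a)]_t$.*

PROOF. The case $j=0$ is Lemma 6(a). For $j\ge1$, take $G$ from Lemma 7, and place a new division ahead of a chain of length $j-1$ for $G$. The new division chooses $v\in[-2^p,2^p]$.

Lemma 6(c) and (b) turn $([a]_t,v)$ into $[a,h]_s$, which is passed to the shorter chain. This is a signal for *every* $v$. The shorter chain therefore always responds uniquely, and returns $[G(a,h)]_s$.

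The number $sG(a,h)$ is a linear function of that signal, so (3) can be used as the payoff of the new division. By Lemma 8, its best response is unique and produces $[h(a)]_t$. Lemma 6(a) extracts $[F(a)]_t$. ■

### 6.3 Three equations for the top level

Fix a problem in $\mathrm{PPAD}^{\Sigma_{L-1}}$, an instance $I$, and the coloring of Fact 2. Colors are read cyclically, so that $3+1$ means $1$.

Let $\lambda_c:\Delta\to[0,1]$ be the indicator of color $c$, extended affinely over each unit triangle. Then

$$\sum_c\lambda_c=1,\qquad \lambda_c(y)\le y_c,\qquad |\lambda_c(y)-\lambda_c(y')|\le\|y-y'\|_\infty .\tag{4}$$

The first two relations hold at integer points, and hence everywhere. The third holds because on each unit triangle $\lambda_c$ is constant or has the form $\pm y_j+\text{const}$.

For $i\in\{1,2,3\}$ and a pair of integers $a=(a_j)_{j\ne i}$, define $F(I,i,a)$ as follows. Use linear programming to select $q\in\Delta$ with $|100q_j-a_j|\le2$ for both $j\ne i$. If there is no such $q$, output zeros. Otherwise:

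- The first output bit is $1$ exactly when $\lambda_{i+1}(q)>1/4$.
- If all $\lambda_c(q)$ are positive, then $q$ lies in a three-colored triangle, and the remaining bits encode the resulting solution of $I$. If not, they are zero.

Then $F\in\mathrm{FP}^{\Sigma_{L-1}}$. Let $G$ and $h_i(a)=h(I,i,a)$ be given by Lemma 7. Put $\eta=10^{-4}$ and $\varepsilon=2^{-p}\eta$. For $w=(w_j)_{j\ne i}$ with $\|w\|_\infty\le D+6$, define

$$a^i(w)=\big(\lfloor100w_j-i/7\rfloor\big)_{j\ne i},\qquad t_i(w)=2\min_{j\ne i}\operatorname{dist}(100w_j-i/7,\mathbb Z),$$

$$\phi_i(w)=\varepsilon\,t_i(w)\,h_i(a^i(w)).$$

Note that $|\phi_i|\le\eta$. A circuit computes $[I,i,a^i(w)]_{t_i(w)}$ from $w$: apply Lemma 6(c) with $t=1$ and $v=100w_j-i/7-1/2$, and then apply Lemma 6(b). The shifts $i/7$ guard against unreadable digits, much as the displaced sample points of Daskalakis *et al.* [3] do.

**Lemma 10** *Let $z\in\mathbb R^3$ and $\sigma=z_1+z_2+z_3-D$. Suppose that, for $i=1,2,3$,*

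$$z_i=\max(0,z_i-\sigma)+\phi_i(w^i),\qquad \|w^i-z_{-i}\|_\infty\le|\sigma| .\tag{5}$$

*Then $\phi_1(w^1)=\sigma>0$, and $F(I,1,a^1(w^1))$ contains a solution of $I$.*

PROOF. Write $\phi_i,t_i,a^i,h_i$ for the values at $w^i$. The equations in (5) say that

$$\min(z_i,\sigma)=\phi_i .$$

Hence $z_i\ge-\eta$ and $\sigma\ge-\eta$. The largest $z_i$ is at least $(D-\eta)/3>3\eta$. For that index $\sigma=\phi_i$, so $|\sigma|\le\eta$. Raising the negative coordinates of $z$ to zero and adjusting the largest one gives $y\in\Delta$ with $\|y-z\|_\infty\le3\eta$.

For $j\ne i$,

$$|100y_j-a^i_j|\le400\eta+1+3/7<2 .$$

So the point $q^i$ selected by $F(I,i,a^i)$ exists. Two of its coordinates are within $0.04$ of those of $y$, and the third is within $0.08$. By (4),

$$h_i>0\ \Rightarrow\ \lambda_{i+1}(y)>0.17,\qquad h_i<0\ \Rightarrow\ \lambda_{i+1}(y)\le0.33 .\tag{6}$$

*Suppose that $\sigma<0$.* Then all $\phi_i$, and hence all $h_i$, are negative. By (6), $\sum_c\lambda_c(y)\le0.99$, a contradiction.

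*Suppose that $\sigma=0$.* Then $w^i=z_{-i}$. If $z_i<0$, put $j(i)=i$ and $\theta_i=0$. If $z_i\ge0$, then $\phi_i=0$, so $t_i=0$. In that case put $\theta_i=i/7$ and choose $j(i)\ne i$ with $100z_{j(i)}\in\theta_i+\mathbb Z$. In both cases $100z_{j(i)}$ is within $0.01$ of $\theta_i+\mathbb Z$.

If two indices had the same $j(i)$, their values $\theta_i$ would be distinct and so differ by at least $1/7$ modulo $1$. This is impossible, so $j$ is a permutation. Since $100(z_1+z_2+z_3)$ is an integer, $\theta_1+\theta_2+\theta_3$ is within $0.03$ of an integer. It lies in $\{0,1/7,\dots,6/7\}$, so it is zero. Then all $z_i$ are negative, a contradiction.

*Therefore $\sigma>0$.* Let $J=\{i:z_i\le\eta\}$, a proper subset of $\{1,2,3\}$. For $i\notin J$ one has $\phi_i=\sigma>0$. If $J$ were nonempty, there would be an $i\notin J$ with $i+1\in J$. Then (4) and (6) would give

$$0.17<\lambda_{i+1}(y)\le y_{i+1}\le4\eta,$$

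which is false. Hence all $\phi_i$ equal $\sigma$, and all $\lambda_c(y)$ exceed $0.17$. It follows that all $\lambda_c(q^1)$ exceed $0.09$. ■

### 6.4 The main theorem

**Theorem 3** *Fix $L\ge2$ and positive integers $d_1,\dots,d_n$, and let $e=\sum_id_i-\max_id_i$. Restrict $\mathrm{NS}_L$ to programs whose top divisions control $d_1,\dots,d_n$ variables.*

*(a) If $e\le1$, the problem is $\mathrm{FP}^{\Sigma_{L-1}}$-complete.*

*(b) If $e\ge2$, the problem is $\mathrm{PPAD}^{\Sigma_{L-1}}$-complete.*

*Both lower bounds hold for tie-free programs with one division at each level below the top. The unrestricted problem $\mathrm{NS}_L$ is $\mathrm{PPAD}^{\Sigma_{L-1}}$-complete.*

PROOF. The upper bounds are Theorem 2. Surplus top variables, and the variables of surplus top divisions, can be fixed at zero without creating ties.

For (a), place the chain of Lemma 9 at Levels $2,\dots,L$, give it the constant input $[a]_1$, and apply Lemma 5. The program is tie-free, and its only equilibrium reveals $F(a)$.

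For (b), it suffices to treat the shapes $(1,1,1)$ and $(2,2)$. Every top variable ranges over $[-1,D+3]$.

*Three divisions with one variable each.* Division $i$ controls $z_i$. Put

$$w^i=z_{-i},\qquad m_i=\max\Big(0,\,D-\sum_{j\ne i}z_j\Big),\qquad v_i=(z_i-m_i)/\varepsilon .$$

Its payoff $U_i$ is (3), formed from $v_i$ and the signal $[I,i,a^i(w^i)]_{t_i(w^i)}$. As in Lemma 9, the term $sG$ is supplied by a chain of length $L-2$ for $G\in\mathrm{FP}^{\Sigma_{L-2}}$.

At each of Levels $2,\dots,L-1$, one division controls the corresponding variable of all three chains and maximizes the sum of their payoffs. Once the top variables are fixed, the chains do not interact. By induction from below, each merged division has a unique best response, made up of the three separate ones. Level one is given by Lemma 5.

Neither $w^i$ nor $m_i$ depends on $z_i$. By Lemma 8, the unique best response of Division $i$ is

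$$z_i=m_i+\phi_i(w^i).\tag{7}$$

It is feasible because $0\le m_i\le D+2$. The program is thus tie-free, and every equilibrium satisfies (5).

*Two divisions with two variables each.* The first division controls $(z_1,z_2)$, and the second controls $(z_3,\zeta)$. Keep the construction above, except that

$$w^1=(D-\zeta-z_3,\ z_3),\qquad w^2=(\zeta,\ z_3),\qquad m_2=\max(0,D-\zeta-z_3).$$

The first division maximizes $U_1+U_2$, and the second maximizes $U_3-|\zeta-z_1|$.

The unique best response of the second division is $\zeta=z_1$ together with (7) for $i=3$. For fixed $(z_3,\zeta)$, the vectors $w^1,w^2$ are constant, and $(z_1,z_2)\mapsto(v_1,v_2)$ is a triangular bijection of $\mathbb R^2$. Each of $U_1,U_2$ depends only on its own $v_i$. So the first division has the unique best response obtained from (7), first for $i=2$ and then for $i=1$. This response is again feasible, and the program is tie-free.

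At an equilibrium, $\zeta=z_1$ gives $w^2=z_{-2}$ and $w^1=(z_2-\sigma,z_3)$. Hence (5) holds.

In both constructions, Lemma 10 shows that an equilibrium determines

$$h_1=\frac{\sigma}{\varepsilon\,t_1(w^1)},$$

whose last binary digits contain a solution of $I$. The construction and this decoding take polynomial time and use no oracle. ■

### 6.5 Example two

The procedure of [17] lists *all* extreme point equilibria. The following example shows that this task is hard for the next level of the hierarchy, even for a top level covered by Theorem 3(a).

**Theorem 4** *For fixed $L\ge2$, deciding whether a program has more than one equilibrium is $\Sigma_L$-complete. Hardness holds for tie-free programs with two one-variable top divisions, one division at each lower level, and only extreme point equilibria.*

PROOF. The set $S^{L+1}$ is short and membership in it is in $\Pi_{L-1}$. This gives the upper bound.

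For hardness, consider the question whether some integer $a\in[0,2^m)$ satisfies a given $\Pi_{L-1}$ predicate. Let $F$ output its truth value, take $h$ from Lemma 7 with $j=L-1$, and put $\varepsilon=2^{-p}$. Let $z_1\in[-1,2^m+1]$, $z_2\in[0,2^m]$ and $t=2\operatorname{dist}(z_2,\mathbb Z)$. As in Theorem 3, the first division can be given the unique best response

$$z_1=z_2+\varepsilon\,t\,h(\lfloor z_2\rfloor),$$

where the last term is zero when $t=0$. The second division maximizes $-|z_2-z_1+\varepsilon/2|$. The program is tie-free.

The choice $z=(0,0)$ gives an equilibrium, and there is none with $z_2=2^m$. For $0<z_2<2^m$, the equilibrium condition is $t\,h(\lfloor z_2\rfloor)=1/2$. It has two solutions in $(a,a+1)$ if $h(a)>0$, and none otherwise. A second equilibrium therefore exists exactly when some $a$ satisfies the predicate. The equilibria are finite in number, so by Theorem 1 they are all extreme points. ■

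## 7 Conclusions

Unique responses guarantee an extreme point equilibrium, and Theorem 3 gives the cost of finding one for every fixed depth $L\ge2$ and every shape of the top level.

For the two-level problem with two leaders treated in [17], polynomially many calls to an NP oracle suffice when one leader controls a single variable. When each leader controls two, no such procedure exists for tie-free programs unless $\mathrm{PPAD}^{\mathrm{NP}}=\mathrm{FP}^{\mathrm{NP}}$. This applies to any method that solves polynomially many bilevel linear or mixed-integer linear programs and otherwise runs in polynomial time. Whether the two classes differ is open.

The programs of Theorem 3(b) may have several equilibria. The complexity of that case under the further promise of a unique top-level equilibrium is not settled here.
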